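\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\SQ}{\mathrm{SQ}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\pstar}{p^\ast_{\lambda,\Delta}}
\DeclareMathOperator{\polylog}{polylog}

\title{Sampling Winning Lottery Tickets in Nearly Linear Time\\
via a Classical Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse subnetwork of a large shallow neural network can be selected by drawing hidden nodes from an optimized distribution built from the ridgelet transform. Isogai, Yamasaki, Sonoda, and Murao dequantized a quantum algorithm for this task. For $M$ data points in dimension $D$, their sampler takes time $\tO(DM^2\gamma/\Delta)$, where $\gamma$ is the squared norm of the weights and $\Delta$ is a smoothing parameter. In this work, we reduce the runtime to $\tO(MD+M(M\gamma/\Delta)^{1/(D+1)})$, with the same access to the input and the same logarithmic dependence on the accuracy. When the grid size $P$ is fixed, the runtime is $\tO(MD)$ for every $\Delta>0$, which is nearly linear in the size of the dataset. We also prove that every classical sampler must read $\Omega(MD)$ coordinates of the data, and that the exponent $1/(D+1)$ of $\gamma/\Delta$ cannot be lowered. These results determine the classical complexity of drawing one sample up to logarithmic factors, both for fixed $P$ and in the regime of polynomially bounded parameters considered previously.
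\end{abstract}

\section{Introduction}
Large neural networks often contain much smaller subnetworks that can be trained to a similar accuracy, an observation known as the lottery ticket hypothesis~\cite{FC19}. For networks with one hidden layer, the ridgelet transform gives a formula for the weight of every hidden node~\cite{SM17}. One can then try to obtain a small subnetwork by sampling nodes according to their weights, without ever storing the large network.

Yamasaki, Subramanian, Hayakawa, and Sonoda~\cite{YSHS23} made this idea precise over a finite grid $\Z_P^D$. They defined an optimized distribution in which a node of squared weight $s$ has probability proportional to $s/(s+\Delta)$, and they gave a quantum algorithm for sampling from it. The parameter $\Delta$ prevents a few dominant nodes from absorbing all the samples. Making it smaller brings more nodes to an equal footing.

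Quantum-inspired algorithms~\cite{Tang19,Chia22} reproduce such quantum procedures classically with polynomial overhead. Isogai, Yamasaki, Sonoda, and Murao~\cite{IYSM26} achieved this for the optimized distribution. They found a closed form for the regularized weights and combined it with rejection sampling. Their main result~\cite[Theorem~2]{IYSM26} produces one sample with total variation error $\delta$ in time
\begin{equation}\label{eq:old}
 O(D\log(1/\delta))\times\tO(M^2\gamma/\Delta),
\end{equation}
where $M$ is the number of data points and $\gamma$ is the sum of the squared weights. (As in their proof, $\gamma/\Delta$ is to be read as $1+\gamma/\Delta$.) A subsequent paper~\cite{IMY26} dequantizes a different sampler, for optimized random features. To our knowledge, \eqref{eq:old} is the best published classical bound for the ridgelet task.

The dataset consists of only $MD$ coordinates and $M$ labels, so \eqref{eq:old} exceeds the input size by a factor $M\gamma/\Delta$. The question of this work is how much of that factor is necessary.

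\subsection{Problem}
The first difficulty is the quadratic dependence on $M$. Each weight is a sum of up to $M$ terms, one for each data point. The natural proposal distribution ignores the interference between these terms, so about $M$ proposals are needed, and testing one proposal requires the whole sum. The same quadratic cost appears in the standard routine for sampling from a linear combination of vectors~\cite{Tang19}.

The second difficulty is the smoothing. The known classical and quantum samplers start from the squared weights and then suppress the heavy nodes, at a cost that grows as $\Delta$ decreases. For very small $\Delta$, the target is almost uniform on the nodes of nonzero weight. A node with a tiny weight is then as important as a heavy one, although proposals based on squared weights may essentially never reach it. Uniform proposals do reach it, but we may need $MP$ of them at a cost of $M$ terms each.

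\subsection{Main Contributions}
Table~\ref{tab:comparison} compares our bounds with the earlier ones.

\paragraph{A nearly linear classical sampler.}
We replace the overhead $M\gamma/\Delta$ by its $(D+1)$-th root (Theorem~\ref{thm:main}). For all values of the parameters, our bound improves on~\eqref{eq:old} by at least a factor $M$, up to logarithms. For fixed $P$, it does not depend on $\gamma$ or $\Delta$ at all. We impose no additional condition on the data or the activation function.

\paragraph{Lower bounds for classical samplers.}
We show that $\Omega(MD)$ coordinates must be read, even when all labels are equal and $\Delta=\gamma$. We also show that the exponent $1/(D+1)$ of $\gamma/\Delta$ is optimal under sampling and query access to the activation function (Theorem~\ref{thm:lower}).

\begin{table}[h]
\centering\small
\caption{Cost of one sample. The upper bounds omit factors polylogarithmic in $M$, $P$, and $1/\delta$. The two lower bounds hold on different families of instances.}
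\label{tab:comparison}
\begin{tabular}{@{}lll@{}}
\toprule
Approach & General $P$ & Fixed $P$\\
\midrule
Quantum, after preprocessing~\cite{IYSM26} & $D\gamma/\Delta$ & $D\gamma/\Delta$\\
Previous classical~\cite{IYSM26} & $DM^2\gamma/\Delta$ & $DM^2\gamma/\Delta$\\
This work, including preprocessing & $MD+M(M\gamma/\Delta)^{1/(D+1)}$ & $MD$\\
This work, classical lower bounds & $\Omega(MD)$ and $\Omega((M\gamma/\Delta)^{1/(D+1)})$ & $\Omega(MD)$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Implications.}
For fixed $P$, a classical sample costs about as much as one pass over the data, which the preprocessing of the quantum algorithm also requires. For further samples, the possible quantum speedup is at most a factor $\tO(M)$, however small $\Delta$ is.

\section{Settings}\label{sec:settings}
This section recalls the model of~\cite{YSHS23,IYSM26}. We begin with the transform, and then describe the distribution and the computational task.

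\subsection{Discrete Ridgelet Transform}
Let $P$ be a prime. Inputs are points $x\in\Z_P^D$, and hidden nodes are pairs $z=(a,b)$ in $\cZ:=\Z_P^D\times\Z_P$. Expressions such as $a^\top x-b$ are evaluated modulo $P$. One function $r:\Z_P\to\mathbb{R}$ serves as both the activation and the ridgelet function, and it satisfies
\begin{equation}\label{eq:r}
 \sum_t r(t)=0,\qquad \sum_t r(t)^2=1.
\end{equation}
The discrete ridgelet transform is the matrix with entries $R(z,x):=P^{-D/2}r(a^\top x-b)$. The network with weights $w:\cZ\to\mathbb{R}$ computes the function $R^\top w$.

\subsection{Regularized Ridgelet Estimator and Optimized Distribution}
\paragraph{Data and weights.}
The dataset is $\{(x_m,y_m)\}_{m=1}^M$ with $y_m=f(x_m)$. Let $\hat p$ be the empirical distribution of the inputs, let $\cX$ be its support, and let $K:=|\cX|\le\min\{M,P^D\}$. For $\lambda>0$, let $w_\lambda^\ast$ be the unique minimizer of
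\[
 \sum_x\hat p(x)\,|f(x)-(R^\top w)(x)|^2+\lambda P^{-D}\|w\|_2^2.
\]
We write
\[
 F(z):=P^{-D/2}w^\ast_\lambda(z),\qquad s(z):=F(z)^2,\qquad \gamma:=\sum_z s(z),
\]
and we assume $\gamma>0$.

\begin{definition}[Optimized probability distribution~\cite{YSHS23}]
For $\lambda,\Delta>0$,
\[
 \pstar(z):=\frac1Z\,\frac{s(z)}{s(z)+\Delta},
 \qquad Z:=\sum_{z\in\cZ}\frac{s(z)}{s(z)+\Delta}.
\]
\end{definition}

Our analysis uses the parameter
\begin{equation}\label{eq:sigma}
 \sigma:=\frac{K\gamma}{P^D\Delta}\le\frac{\gamma}{\Delta},
\end{equation}
which bounds every ratio $s(z)/\Delta$ (Lemma~\ref{lem:flat}).

\paragraph{Computational task.}
A sampler has error $\delta$ if its output distribution is within total variation distance $\delta$ of $\pstar$. As in~\cite{IYSM26}, real arithmetic has unit cost, and $r$ is given by a sampling and query oracle $\SQ(r)$. In time $\polylog(P)$, this oracle returns a requested value $r(t)$ or draws $t$ with probability $r(t)^2$. Appendix~\ref{app:prelim} gives the remaining conventions. In our results, $\tO$ hides only factors polylogarithmic in $M$ and $P$.

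\section{Sampling from Optimized Probability Distribution}
We first state the upper bound and describe the two samplers from which it follows. We then turn to the lower bounds.

\subsection{Nearly linear classical sampling algorithm}
\begin{theorem}[Nearly linear sampler for the optimized distribution]\label{thm:main}
There is a randomized classical algorithm that takes the dataset, $\lambda,\Delta>0$, and $\delta\in(0,1)$, and samples from $\pstar$ with error $\delta$. Its worst-case runtime, including preprocessing, is
\begin{equation}\label{eq:main}
 \tO\bigl(M(D+\Gamma)\bigr)\times\log(2/\delta),
\end{equation}
where
\begin{equation}\label{eq:Gamma}
 \Gamma:=\min\{P,\,D\sigma\}\le
 \min\Bigl\{2\Bigl(\frac{M\gamma}{\Delta}\Bigr)^{1/(D+1)},\ \frac{D\gamma}{\Delta}\Bigr\}.
\end{equation}
Moreover, an exact sample from $\pstar$ can be drawn in expected time $\tO(MD(1+\sigma))$.
\end{theorem}

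In particular, the runtime is $\tO(MD)\log(2/\delta)$ if $P=O(D)$, if $\gamma/\Delta=O(1)$, or if $M\gamma/\Delta\le D^{D+1}$. For large $D$, the last case contains the regime of~\cite{IYSM26}, in which $M$ and $\gamma/\Delta$ are polynomial in $D$. Appendix~\ref{app:upper} contains the proof.

\subsection{Main Idea of Classical Sampling Algorithm}
We start from the closed form of~\cite{IYSM26}, which is $F=R\phi$ for an explicit vector $\phi$ supported on $\cX$ (Lemma~\ref{lem:closed}). Thus $F$ is a linear combination of $K$ orthonormal columns of $R$.

\paragraph{Rejection along a binary tree.}
We place the data points at the leaves of a binary tree, and let $F_v$ be the part of $F$ contributed by the leaves below a vertex $v$. A proposal $z$ starts at a leaf and climbs toward the root. At a vertex $v$ with sibling $v'$, it survives with probability
\begin{equation}\label{eq:survive}
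 \frac{(F_v(z)+F_{v'}(z))^2}{2\,(F_v(z)^2+F_{v'}(z)^2)}.
\end{equation}
By orthogonality, exactly half of the probability mass survives each level, while the cost of the test doubles. A trial therefore evaluates only $O(\log(2K))$ terms on average. A proposal that reaches the root has distribution $s/\gamma$, and a final test applies the smoothing. The total cost is $\tO(KD(1+\sigma))$.

The initial proposal is that of~\cite{IYSM26}. Applying cheap tests first is familiar from delayed acceptance~\cite{CF05}. In a related spirit, Bravyi, Gosset, and Liu~\cite{BGL22} update a sample using amplitudes of intermediate states of a circuit, which removes a quadratic dependence on the stabilizer rank.

\paragraph{Resampling from random affine blocks.}
For small $\Delta$, we use uniform proposals. Whatever $\Delta$ is, the largest value of $s/(s+\Delta)$ is at most $KP$ times its average, so a pool of about $KP$ proposals suffices. The function $F$ is also a sum of $KP$ characters of $\Z_P^{D+1}$. If the pool is the image of a box under an affine map, fast Fourier transforms evaluate $F$ on the whole pool in time $\tO(KD+KP)$.

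The points of a random affine pool are pairwise independent, but not mutually independent, and a single resampling step is biased. We therefore iterate. Each step resamples from two pools, one through the current node and one drawn afresh. This Markov chain has stationary distribution $\pstar$, and its transition probabilities satisfy $T(z,z')\ge\pstar(z')/4$. Hence $O(\log(2/\delta))$ steps suffice. The same argument samples proportionally to $|w^\ast_\lambda|^q$ for any $0<q\le2$, and uniformly from the support of $w^\ast_\lambda$.

The chain is a form of iterated sampling importance resampling. Its analysis follows the minorization argument for that method~\cite{ALV18}, and dependent proposals have been studied in~\cite{MSK15}. Evaluating sparse Fourier sums on random progressions comes from sparse Fourier algorithms~\cite{GMS05}. What matters here is that the pool size needed for mixing coincides with the number of characters in $F$.

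\paragraph{Combining the two samplers.}
The overhead of the first sampler is $D\sigma$, which contains the factor $P^{-D}$, and that of the second is $P$. The smaller of the two is at most $(P^D\cdot D\sigma)^{1/(D+1)}$, an expression in which $P$ cancels.

\subsection{Lower bounds for classical sampling}
\begin{theorem}[Optimality]\label{thm:lower}
The following bounds hold for the worst-case number of accesses made by a randomized classical algorithm.
\begin{enumerate}
\item[(a)] Fix $P$ and any $r$ satisfying~\eqref{eq:r}. Let $M$ be sufficiently large, let $P^D\ge M^3$, and let $\lambda>0$. Suppose that the algorithm has error at most $1/20$, for $\Delta=\gamma$, on every dataset with $M$ distinct inputs and all labels equal to $1$. Then it reads more than $MD/16$ input coordinates. If it instead accesses the data only through $\SQ(\phi)$, it makes more than $M/4$ calls.
\item[(b)] Let $P\ge3$, let $M=P^k$ for an integer $0\le k\le D$, and let $\sigma\ge2$. There are a dataset with $K=M$ and parameters $\lambda,\Delta$ satisfying~\eqref{eq:sigma} with the following property. An algorithm that has error at most $1/10$ for every $r$ satisfying~\eqref{eq:r} makes at least $\frac1{20}\min\{P-2,\sigma\}-\frac12$ calls to $\SQ(r)$.
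\end{enumerate}
\end{theorem}

Taking $\sigma=P$ in part~(b) gives $M\gamma/\Delta=P^{D+1}$ and the lower bound $\Omega((M\gamma/\Delta)^{1/(D+1)})$. Consequently, no runtime of the form $C(M,D)(1+\gamma/\Delta)^c\polylog(P)$ is possible with $c<1/(D+1)$.

Part~(a) is closest to the linear lower bound of Aaronson and Chen for Boolean Fourier sampling~\cite{AC17}. Our version holds for every activation function and includes the factor $D$. Its proof uses the fact that unread data points add nearly Gaussian noise to the weight of the output node. This noise makes the characteristic function of the weight smaller than the target distribution allows. Both parts are proved in Appendix~\ref{app:lower}.

\section{Conclusion and Discussion}
We have shown that a node can be drawn from the optimized ridgelet distribution in time $\tO(MD+M(M\gamma/\Delta)^{1/(D+1)})$. Orthogonality removes one factor of $M$ from the previous bound, and Fourier sparsity removes all but a $(D+1)$-th root of the dependence on the smoothing. Neither the term $MD$ nor the exponent of $\gamma/\Delta$ can be improved. Two questions remain open. One is whether time $\tO(MD+\Gamma)$ is achievable when $\Gamma$ is much larger than $D$. The other is whether a data structure richer than $\SQ(\phi)$ allows many independent samples at a cost of $o(M)$ each.

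\appendix

\section{Preliminaries}\label{app:prelim}
\subsection{Model and standard subroutines}
We count arithmetic operations and comparisons on real numbers, operations in $\Z_P$, memory accesses, and uniform draws from $[0,1]$ or $\Z_P$. Complex numbers are pairs of reals, and the roots of unity used by fast Fourier transforms are available as constants. For a vector $v$, the oracle $\SQ(v)$ returns a requested entry, returns $\|v\|_2$, or draws an index $i$ with probability $v_i^2/\|v\|_2^2$. We write $t_r=\polylog(P)$ for the cost of a call to $\SQ(r)$.

We use the fact that each of the following takes $O(n\log(2n))$ operations over $\mathbb{C}$:
\begin{itemize}
\item a discrete Fourier transform of any length $n$~\cite{Blu70};
\item multiplying two polynomials of degree at most $n$~\cite[Chapter~8]{GG13};
\item inverting a power series with constant term $1$ modulo $t^n$~\cite[Chapter~9]{GG13}.
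\end{itemize}
Applying the first along each coordinate gives a Fourier transform on $\Z_P^k$ in $O(P^k\log P^k)$ operations.

\subsection{Closed form of the weights}
The next lemma is known. We include its short proof for completeness.

\begin{lemma}[\cite{YSHS23,IYSM26}]\label{lem:closed}
We have $R^\top R=I$, $F=R\phi$, and $\gamma=\|\phi\|_2^2$, where
\[
 \phi(x):=P^{-D/2}\,\frac{\hat p(x)f(x)}{\hat p(x)+\lambda P^{-D}}.
\]
\end{lemma}
\begin{proof}
Each column of $R$ has unit norm by~\eqref{eq:r}. For $x\ne x'$ and uniform $(a,b)$, the pair $(a^\top x-b,\,a^\top x'-b)$ is uniform on $\Z_P^2$. Since $r$ has mean zero, distinct columns are orthogonal.

Let $\hat P:=\operatorname{diag}(\hat p)$. The minimizer is the unique solution of $(R\hat PR^\top+\lambda P^{-D}I)w=R\hat Pf$. Substituting $w=P^{D/2}R\phi$ turns the left side into $P^{D/2}R(\hat P+\lambda P^{-D}I)\phi=R\hat Pf$. Hence $F=R\phi$ and $\gamma=\|R\phi\|_2^2=\|\phi\|_2^2$.
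\end{proof}

Our preprocessing sorts the inputs and computes $\cX$, $\phi$, $\gamma$, $\sigma$, and the prefix sums of $\phi^2$. It takes time $O(MD\log(2M))$. Afterwards, binary search draws $x$ with probability $\phi(x)^2/\gamma$ in time $O(\log(2K))$.

\section{Key technical lemmas}
The first lemma limits how concentrated the target can be. We call $\psi:[0,\infty)\to[0,\infty)$ a \emph{smoothing function} if $\psi$ is nondecreasing and $\psi(t)/t$ is positive and nonincreasing for $t>0$. Examples are $t/(t+\Delta)$, the powers $t^{q/2}$ with $0<q\le2$, and the indicator of $t>0$.

\begin{lemma}[Bounded concentration]\label{lem:flat}
Every $z\in\cZ$ satisfies $s(z)\le K\gamma P^{-D}=\sigma\Delta$. If $\psi$ is a smoothing function, $h(z):=\psi(s(z))$, and $\mu:=|\cZ|^{-1}\sum_zh(z)$, then $0<\max_zh(z)\le KP\mu$.
\end{lemma}
\begin{proof}
Since $|r|\le1$, the Cauchy--Schwarz inequality gives
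\[
 s(z)\le\|\phi\|_2^2\sum_{x\in\cX}R(z,x)^2\le K\gamma P^{-D}=:S.
\]
The two monotonicity conditions give $\psi(S)s(z)/S\le h(z)\le\psi(S)$. Averaging the first inequality over the $P^{D+1}$ nodes yields
\[
 \mu\ge\frac{\psi(S)\gamma}{SP^{D+1}}=\frac{\psi(S)}{KP}>0,
\]
and the claim follows.
\end{proof}

The second lemma evaluates $F$ at about $KP$ nodes at once. Let $k\ge1$ be the integer with $P^k\le KP<P^{k+1}$, and define
\begin{equation}\label{eq:box}
 \ell:=\lceil KP/P^k\rceil\le P,\qquad
 U:=\{0,\dots,\ell-1\}\times\Z_P^k\subseteq\Z_P^{k+1},\qquad L:=|U|.
\end{equation}
Then $KP\le L<2KP$. Truncating the first coordinate avoids the loss of a factor $P$ that rounding up to a power of $P$ would cause. From now on we identify $\cZ$ with $\Z_P^{D+1}$. We put $\omega:=e^{2\pi i/P}$ and $\hat r(v):=P^{-1}\sum_tr(t)\omega^{-vt}$.

\begin{lemma}[Evaluation on an affine block]\label{lem:fft}
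Given $\phi$, $\hat r$, a vector $c\in\Z_P^{D+1}$, and a matrix $B\in\Z_P^{(D+1)\times(k+1)}$, the values $F(c+Bu)$ for all $u\in U$ can be computed in time
\[
 O\bigl(KD\log(KP)+KP\log^2(KP)\bigr).
\]
\end{lemma}
\begin{proof}
Write $\tilde x:=(x,-1)$, so that $\tilde x^\top z=a^\top x-b$. Fourier inversion for $r$ gives
\[
 F(c+Bu)=\sum_{x\in\cX}\sum_{v\in\Z_P}\beta_{x,v}\,\omega^{\xi_{x,v}^\top u},
 \qquad
 \beta_{x,v}:=P^{-D/2}\phi(x)\hat r(v)\omega^{v\tilde x^\top c},
 \qquad
 \xi_{x,v}:=vB^\top\tilde x.
\]
We compute $\tilde x^\top c$ and $B^\top\tilde x$ once for each $x$, in total time $O(KDk)$. Listing the $KP$ pairs $(\beta_{x,v},\xi_{x,v})$ then takes time $O(KPk)$, and $k\le\log_2(KP)$.

Group the terms by the last $k$ coordinates $\eta\in\Z_P^k$ of $\xi_{x,v}$. Suppose that group $\eta$ has $n_\eta$ terms. Denote their coefficients by $\beta_i$, and let $\theta_i$ be $\omega$ raised to the first coordinate of the corresponding frequency. For $u=(j,u')$, we have
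\begin{equation}\label{eq:two-stage}
 F(c+Bu)=\sum_{\eta\in\Z_P^k}G_\eta(j)\,\omega^{\eta^\top u'},
 \qquad G_\eta(j):=\sum_{i=1}^{n_\eta}\beta_i\theta_i^{\,j}.
\end{equation}

We obtain the power sums $G_\eta(j)$ by the usual method for transposed Vandermonde products. They are the Taylor coefficients of $\sum_i\beta_i/(1-\theta_it)$. Adding these fractions along a balanced binary tree produces a numerator and a denominator of degree at most $n_\eta$ in time $O(n_\eta\log^2(n_\eta+2))$. The denominator has constant term $1$. One inversion and one multiplication modulo $t^\ell$ therefore give $G_\eta(0),\dots,G_\eta(\ell-1)$ in time $O(\ell\log(2\ell))$. Since $\sum_\eta n_\eta=KP$ and $\ell P^k<2KP$, all groups together take time $O(KP\log^2(KP))$.

Finally, for each of the $\ell$ values of $j$, the outer sum in~\eqref{eq:two-stage} is a Fourier transform on $\Z_P^k$. These transforms take time $O(L\log L)$ in total. The $L$ vectors $c+Bu$ themselves are never written down.
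\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}
We analyze the two samplers separately and then choose between them. The runtimes in Theorems~\ref{thm:tree} and~\ref{thm:block} exclude the preprocessing of Appendix~\ref{app:prelim}.

\subsection{The tree sampler}
Let $H:=\lceil\log_2K\rceil$ and $n:=2^H<2K$. Assign the points of $\cX$ to distinct leaves of a complete binary tree of height $H$, and leave the other leaves empty. For a vertex $v$, let $\cX_v$ be the set of points below it, and put
\[
 F_v(z):=\sum_{x\in\cX_v}\phi(x)R(z,x).
\]

\begin{algorithm}[H]
\caption{One trial of the tree sampler}\label{alg:tree}
\textbf{Input:} the preprocessed data, $\Delta$, and $\SQ(r)$.\quad
\textbf{Output:} a node or ``reject''.
\begin{enumerate}
\item Independently draw $x$ with probability $\phi(x)^2/\gamma$, a uniform $a\in\Z_P^D$, and $t$ with probability $r(t)^2$. Set $z:=(a,a^\top x-t)$. Let $v$ be the leaf of $x$, and compute $F_v(z)$.
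\item While $v$ is not the root, do the following. Compute $F_{v'}(z)$ for the sibling $v'$ by summing over its leaves. With probability~\eqref{eq:survive}, move $v$ to its parent and keep the value $F_v(z)+F_{v'}(z)$. Otherwise return ``reject''.
\item Return $z$ with probability $\Delta/(s(z)+\Delta)$, and ``reject'' otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Tree sampler]\label{thm:tree}
Repeating Algorithm~\ref{alg:tree} until it returns a node gives an exact sample from $\pstar$ in expected time
\begin{equation}\label{eq:tree-time}
 O\bigl(K(1+\sigma)(D+t_r)\log(2K)\bigr).
\end{equation}
A truncated version has error $\delta$ and worst-case runtime $\log(2/\delta)$ times~\eqref{eq:tree-time}.
\end{theorem}
\begin{proof}
\emph{Correctness.} The current value $F_v(z)$ is nonzero with probability one throughout a trial. Hence~\eqref{eq:survive} is well defined, and it lies in $[0,1]$ because $(\alpha+\beta)^2\le2(\alpha^2+\beta^2)$.

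We claim that, for every vertex $v$ of height $j$ and every $z$,
\begin{equation}\label{eq:invariant}
 \Pr[\text{the trial proposes $z$ and reaches $v$}]=2^{-j}F_v(z)^2/\gamma.
\end{equation}
For the leaf of $x$, the left side is $(\phi(x)^2/\gamma)P^{-D}r(a^\top x-b)^2$, as required. For an empty leaf, both sides vanish. Now let $v$ have children $v_0,v_1$ that satisfy~\eqref{eq:invariant}. If $F_{v_0}(z)=F_{v_1}(z)=0$, both sides vanish for $v$. Otherwise, the survival probability is the same from either child, so the left side equals
\[
 2^{-(j-1)}\,\frac{F_{v_0}(z)^2+F_{v_1}(z)^2}{\gamma}\cdot
 \frac{F_v(z)^2}{2(F_{v_0}(z)^2+F_{v_1}(z)^2)}
 =2^{-j}\,\frac{F_v(z)^2}{\gamma}.
\]
This proves the claim by induction.

Applying~\eqref{eq:invariant} at the root, a trial returns $z$ with probability
\[
 \frac{s(z)}{n\gamma}\cdot\frac{\Delta}{s(z)+\Delta},
\]
which is proportional to $\pstar(z)$. The first node returned is therefore an exact sample. Summing over $z$ and using $s(z)\le\sigma\Delta$, we see that the success probability $p_0$ of a trial satisfies $p_0\ge1/(n(1+\sigma))$.

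\emph{Expected runtime.} By orthonormality, $\sum_zF_v(z)^2=\sum_{x\in\cX_v}\phi(x)^2$. Summing~\eqref{eq:invariant} over $z$ and over the vertices of height $j$ shows that a trial reaches height $j$ with probability exactly $2^{-j}$. If $j<H$, it then evaluates $2^j$ further leaves. The number $C$ of leaves evaluated in a trial thus satisfies
\[
 C\le n,\qquad \E C=1+\sum_{j=0}^{H-1}2^{-j}2^j=H+1.
\]
A trial costs $O(C(D+t_r)+\log(2K))$. Whether trial $i$ is run depends only on the earlier trials. The expected total cost is therefore the expected cost of one trial times $1/p_0$, which gives~\eqref{eq:tree-time}.

\emph{Truncation.} Let $I:=\lceil n(1+\sigma)\ln(2/\delta)\rceil$. Stop and return a fixed node if $I$ trials have failed, or if the number of evaluated leaves is about to exceed $3I(H+1)$. This version has the stated worst-case runtime.

Consider $I$ independent trials with leaf counts $C_1,\dots,C_I$. They all fail with probability at most $e^{-p_0I}\le\delta/2$. Since $e^y\le1+2y$ on $[0,1]$, we have $\E e^{C_i/n}\le e^{2(H+1)/n}$. Markov's inequality then gives
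\[
 \Pr\Bigl[\sum_{i=1}^IC_i>3I(H+1)\Bigr]\le e^{-I(H+1)/n}\le\delta/2.
\]
Outside these two events, the truncated sampler returns the same node as the exact one. Its error is therefore at most $\delta$.
\end{proof}

\subsection{The block sampler}
Let $\psi$ be a smoothing function that can be evaluated at unit cost. Let $h$ and $\mu$ be as in Lemma~\ref{lem:flat}, and set $\pi(z):=h(z)/(|\cZ|\mu)$. For $\psi(t)=t/(t+\Delta)$, this is $\pstar$.

\begin{algorithm}[H]
\caption{Resampling from random affine blocks}\label{alg:block}
\textbf{Input:} the preprocessed data, $\psi$, $\delta$, and $\SQ(r)$.\quad
\textbf{Output:} a node.
\begin{enumerate}
\item Query all values of $r$, compute $\hat r$, and set $z:=0$. Let $U$ be the box in~\eqref{eq:box}.
\item Repeat $J:=\lceil4\ln(1/\delta)\rceil$ times:
\begin{enumerate}
\item Draw $B_0,B_1\in\Z_P^{(D+1)\times(k+1)}$, $c_1\in\cZ$, and $u_0\in U$ uniformly and independently. Set $c_0:=z-B_0u_0$ and $\zeta_i(u):=c_i+B_iu$.
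\item Use Lemma~\ref{lem:fft} to compute $h(\zeta_i(u))$ for all $(i,u)\in\{0,1\}\times U$. Let $W$ be the sum of these $2L$ values.
\item If $W>0$, draw $(i,u)$ with probability $h(\zeta_i(u))/W$ and set $z:=\zeta_i(u)$.
\end{enumerate}
\item Return $z$.
\end{enumerate}
\end{algorithm}

The maps $\zeta_i$ need not be injective. Repeated nodes are counted with multiplicity.

\begin{theorem}[Block sampler]\label{thm:block}
The output distribution of Algorithm~\ref{alg:block} is within total variation distance $\delta$ of $\pi$. Its worst-case runtime is
\[
 O\Bigl(Pt_r+\bigl(KD\log(KP)+KP\log^2(KP)\bigr)\log(2/\delta)\Bigr).
\]
\end{theorem}
\begin{proof}
Let $T$ be the transition matrix of one iteration of Step~2. For the analysis, consider the reference experiment in which $c_0,c_1,B_0,B_1$ are all uniform and independent. All expectations below refer to this experiment. In it, each $\zeta_i(u)$ is uniform on $\cZ$ and independent of $B_i$. For $u\ne u'$, the difference $B_i(u'-u)$ is uniform, so $\zeta_i(u)$ and $\zeta_i(u')$ are independent. Given $u_0$, the blocks drawn by the algorithm at state $z$ have the reference distribution conditioned on $\zeta_0(u_0)=z$. This event has probability $1/|\cZ|$.

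\emph{Stationarity.} Let $N_i(z):=|\{u\in U:\zeta_i(u)=z\}|$ and $N:=N_0+N_1$. Interpret the ratios below as zero when $W=0$. Averaging over $u_0$ gives
\[
 h(z)T(z,z')
 =\frac{|\cZ|}{L}\,\E\Bigl[\frac{N_0(z)h(z)\,N(z')h(z')}{W}\Bigr]
 =\frac{|\cZ|}{2L}\,\E\Bigl[\frac{N(z)h(z)\,N(z')h(z')}{W}\Bigr].
\]
The second equality holds because the two blocks are exchangeable. The last expression is symmetric in $z$ and $z'$. Hence $T$ is reversible with respect to $\pi$, and $\pi T=\pi$.

\emph{Minorization.} Fix any $z$, and any $z'$ with $h(z')>0$. For $u_0,u\in U$, let $A_{u_0,u}$ be the event that $\zeta_0(u_0)=z$ and $\zeta_1(u)=z'$. Conditioned on this event, each of the other $2(L-1)$ nodes is still uniform, by pairwise independence within a block and independence between blocks. Lemma~\ref{lem:flat} and $L\ge KP$ give
\[
 \E[W\mid A_{u_0,u}]=h(z)+h(z')+2(L-1)\mu\le4L\mu.
\]
Counting only the moves into block~$1$ and applying Jensen's inequality, we obtain
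\[
 T(z,z')\ge\frac1L\sum_{u_0,u\in U}\frac{h(z')}{|\cZ|}\,
 \E\Bigl[\frac1W\Bigm|A_{u_0,u}\Bigr]
 \ge\frac{L\,h(z')}{|\cZ|\cdot4L\mu}=\frac{\pi(z')}{4}.
\]
The bound $T(z,z')\ge\pi(z')/4$ is trivial when $h(z')=0$.

\emph{Convergence.} Let $\Pi$ be the matrix whose rows all equal $\pi$. The two preceding steps show that $T=\frac14\Pi+\frac34T'$ for a stochastic matrix $T'$ with $\pi T'=\pi$. Thus $\nu T-\pi=\frac34(\nu-\pi)T'$ for every distribution $\nu$. A stochastic matrix does not increase the $\ell_1$ norm of a row vector, so the error after $J$ iterations is at most $(3/4)^J\le\delta$.

\emph{Runtime.} Step~1 takes time $O(P(t_r+\log P))$. Each iteration uses Lemma~\ref{lem:fft} twice. It spends a further $O(L+Dk)$ operations on drawing the blocks, selecting an index, and writing down the selected node.
\end{proof}

\subsection{Choosing between the samplers}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
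Preprocess the data in time $\tO(MD)$, which determines $\sigma$. If $D\sigma\le P$, run the truncated tree sampler, at cost $\tO(K(D+D\sigma))\log(2/\delta)$. Otherwise, run the block sampler with $\psi(t)=t/(t+\Delta)$, at cost $\tO(K(D+P))\log(2/\delta)$. Both have error at most $\delta$. Since $K\le M$, this proves~\eqref{eq:main}.

For~\eqref{eq:Gamma}, we have $\Gamma\le D\sigma\le D\gamma/\Delta$ by~\eqref{eq:sigma}, and
\[
 \Gamma^{D+1}\le P^D\cdot D\sigma=\frac{DK\gamma}{\Delta}\le2^{D+1}\,\frac{M\gamma}{\Delta}.
\]
The statement on exact sampling follows from the first part of Theorem~\ref{thm:tree}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In both parts, we sometimes run an algorithm on inputs or oracles outside its promise. If it would then exceed its access budget or fail to return a node, we stop it and declare its output to be $0\in\cZ$.

\subsection{Access to the data}
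\begin{proof}[Proof of part (a)]
Put $\delta:=1/20$. Suppose that, for arbitrarily large $M$, some algorithm achieves error $\delta$ while reading at most $MD/16$ coordinates. All $o(1)$ terms below refer to $M\to\infty$ with $P$ and $r$ fixed. They are uniform in $\lambda$ and in $D\ge3\log_PM$.

Draw $x_1,\dots,x_M$ independently and uniformly from $\Z_P^D$, and set all labels to $1$. The event $\mathcal{E}$ that the inputs are distinct has probability at least $1-M^2P^{-D}=1-o(1)$. On $\mathcal{E}$, the value of $\gamma$ depends only on $M,P,D,\lambda$, and we give this value to the algorithm as $\Delta$. Define
\[
 \rho:=\sqrt P\,r,\qquad Y(z):=\frac1{\sqrt M}\sum_{m=1}^M\rho(a^\top x_m-b).
\]
For uniform $t$, the variable $\rho(t)$ has mean $0$, variance $1$, and absolute value at most $\sqrt P$. We write $\E_A$ for the expectation over the data and the output $z$ of the algorithm. We write $\E_0$ for the expectation when $z$ is instead uniform and independent of the data, and use $\Pr_A$ and $\Pr_0$ in the same way.

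\emph{What correctness requires.} On $\mathcal{E}$, we have $\phi(x_m)=\sqrt{\gamma/M}$, and hence $s(z)/\gamma=Y(z)^2/|\cZ|$. Also, $\sigma=MP^{-D}=o(1)$. Since $Z\le\gamma/\Delta$ and $s\le\sigma\Delta$, we have $\pstar\ge s/((1+\sigma)\gamma)$ pointwise. Thus $\pstar$ is within total variation distance $\sigma$ of $s/\gamma$.

For fixed $z$ with $a\ne0$, the variable $Y$ is a normalized sum of $M$ independent copies of $\rho(t)$, and its fourth moment is at most $3+P$. Under $\Pr_0$, the case $a=0$ has probability at most $M^{-3}$, and we always have $Y^2\le MP$. Hence
\[
 \E_0Y^2=1+o(1),\qquad \E_0Y^4=O(1).
\]
By the Cauchy--Schwarz inequality, an event of probability $o(1)$ contributes $o(1)$ to $\E_0Y^2$. This applies in particular to the complement of $\mathcal{E}$. Consequently, every function $G$ of the data and $z$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:test}
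 \E_AG\le\E_0[Y^2G]+\delta+o(1).
\end{equation}

We apply~\eqref{eq:test} twice. Let $|a|$ be the number of nonzero coordinates of $a$. Hoeffding's inequality gives $\Pr_0[|a|<D/4]\le e^{-D/8}=o(1)$, so
\begin{equation}\label{eq:weight}
 \Pr\nolimits_A[|a|<D/4]\le\delta+o(1).
\end{equation}
Next, let $g$ be a standard Gaussian. The central limit theorem, with uniform integrability supplied by the fourth moment bound, gives
\[
 \E_0[Y^2\cos2Y]\longrightarrow\E[g^2\cos2g]
 =(1-\theta^2)e^{-\theta^2/2}\big|_{\theta=2}=-3e^{-2}.
\]
Taking $G=(1+\cos2Y)/2$ in~\eqref{eq:test} yields
\begin{equation}\label{eq:must}
 \E_A\cos2Y\le-3e^{-2}+2\delta+o(1).
\end{equation}

\emph{What few reads allow.} Condition on the transcript, which consists of the random choices of the algorithm and the answers it receives. This fixes $z$, and the unread coordinates remain independent and uniform.

Suppose that $|a|\ge D/4$. At most $M/4$ inputs can have been read on the entire support of $a$. For the other inputs, the values $a^\top x_m-b$ are independent and uniform, and the remaining terms of $Y$ are fixed. Taylor expansion gives
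\[
 \chi:=\frac1P\sum_te^{2i\rho(t)/\sqrt M}=1-\frac2M+O(M^{-3/2}).
\]
Therefore
\begin{equation}\label{eq:noise}
 \bigl|\E_A[e^{2iY}\mid\text{transcript}]\bigr|\le|\chi|^{3M/4}=e^{-3/2}+o(1).
\end{equation}
Together with~\eqref{eq:weight}, this gives $\E_A\cos2Y\ge-e^{-3/2}-\delta-o(1)$. Comparing with~\eqref{eq:must}, we get
\[
 3\delta\ge3e^{-2}-e^{-3/2}-o(1).
\]
Since $3e^{-2}-e^{-3/2}>0.18$ and $3\delta=0.15$, this is a contradiction.

\emph{Sampling and query access.} Now suppose that the algorithm makes at most $M/4$ calls to $\SQ(\phi)$. Replace this oracle by the following one, in which $\gamma$ denotes its value on $\mathcal{E}$.
\begin{itemize}
\item A sampling call draws a uniform index $m$ and reveals $x_m$. We record $m$ in the transcript.
\item A query at $x$ returns $\sqrt{\gamma/M}$ if $x$ has been revealed, and $0$ otherwise.
\item A norm call returns $\sqrt\gamma$.
\end{itemize}
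With this oracle, the unrevealed inputs are independent and uniform given the transcript. On $\mathcal{E}$, the two runs agree unless a query hits an unrevealed input, which has probability at most $M^2P^{-D}=o(1)$. So \eqref{eq:weight} and~\eqref{eq:must} also hold for the modified run. At least $3M/4$ inputs are never revealed, so~\eqref{eq:noise} holds whenever $a\ne0$. The same contradiction follows.
\end{proof}

\subsection{Access to the activation function}
\begin{proof}[Proof of part (b)]
Let the inputs be the $M=P^k$ points of a $k$-dimensional subspace $V\subseteq\Z_P^D$. Set all labels and $\lambda$ to $1$. Then $\gamma$ does not depend on $r$, and $\phi=\sqrt{\gamma/M}$ on $V$. Choose $\Delta:=M\gamma/(P^D\sigma)$.

If $a\notin V^\perp$, then $a^\top x$ is equidistributed as $x$ ranges over $V$, so $F(a,b)=0$ by~\eqref{eq:r}. If $a\in V^\perp$, then $F(a,b)=\sqrt{M\gamma P^{-D}}\,r(-b)$. Hence
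\begin{equation}\label{eq:subspace}
 s(a,b)/\Delta=\sigma\,r(-b)^2\,\mathbf{1}\{a\in V^\perp\}.
\end{equation}

Choose real numbers $\alpha,\beta$ with $\alpha+\beta=-\sigma^{-1/2}$ and $\alpha^2+\beta^2=1-1/\sigma$. They exist because $2(1-1/\sigma)\ge1/\sigma$. For $u\in\{2,\dots,P-1\}$, define
\[
 r_u(0):=\alpha,\qquad r_u(1):=\beta,\qquad r_u(u):=\sigma^{-1/2},
\]
and let $r_u$ vanish elsewhere. Each $r_u$ satisfies~\eqref{eq:r}. For $a\in V^\perp$, equation~\eqref{eq:subspace} shows that $s/(s+\Delta)$ equals $1/2$ when $-b=u$, is at most $1$ when $-b\in\{0,1\}$, and vanishes otherwise. Thus $\pstar$ gives the event $-b=u$ probability at least $1/5$. A sampler with error $1/10$ must produce this event with probability at least $1/10$, for every $u$.

Let $u$ be uniform, and suppose that the algorithm makes at most $Q$ calls. Consider a reference oracle that does not depend on $u$. It answers queries with $\alpha$ at $0$, $\beta$ at $1$, and zero elsewhere. It reports norm $1$, and it samples $0$ or $1$ with probabilities proportional to $\alpha^2$ and $\beta^2$. We obtain $\SQ(r_u)$ from it by changing the answer at $u$ and by replacing each sample with $u$ independently with probability $1/\sigma$.

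Couple the two runs in this way. The actual run can output $-b=u$ only if a sample is replaced, or if the reference run queries $u$ or outputs $-b=u$. The reference run is independent of $u$, so
\[
 \frac1{10}\le\frac Q\sigma+\frac{Q+1}{P-2}\le\frac{2Q+1}{\min\{P-2,\sigma\}}.
\]
Rearranging gives the claimed bound.
\end{proof}

\section{Limitations and Broader Impact}
\subsection{Limitations}
Like~\eqref{eq:old}, our upper bounds count exact arithmetic operations. We do not analyze rounding errors, and the polynomial arithmetic in Lemma~\ref{lem:fft} would need care in floating point. We report no numerical experiments.

When $\Gamma$ is much larger than $D$, the upper bound contains the product $M\Gamma$, and our lower bounds do not show that this product is necessary. Theorem~\ref{thm:lower}(b) treats the activation as an oracle, so a particular known activation may admit a better dependence on $\Delta$. All results concern the sampling task for discretized networks with one hidden layer.

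\subsection{Broader Impact}
This work concerns the complexity of a sampling problem. It uses no personal data and releases no trained model, and we foresee no direct societal consequences.

\end{document}
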